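# One Representation, Many Granularities: The Simultaneous Richness of k-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every partition of a data set into $k$ parts is the $k$-means optimum under some representation. We ask whether one representation can produce prescribed partitions for several values of $k$ at once. Suppose an expert clusters a sample at $r$ different granularities, each with at most $K$ clusters. We show that $\Theta(K\log K/\log(2K/r))$ points outside the sample are necessary and sufficient for all such advice to be matched. It follows that on $n$ points the optimal $k$-means clusterings can be prescribed independently, up to a small error, for all $k$ up to order $n/\log n$, and no further. For exact realization, we characterize the realizable pairs of clusterings and show that recognizing realizable triples is coNP-complete.

## 1. Motivation

In clustering with advice (Ashtiani and Ben-David, 2015), an expert clusters a sample, and the learner searches for a representation under which $k$-means agrees with her. The justification for fixing $k$-means in advance is its *richness*: whatever partition the expert has in mind, some representation makes it optimal.

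This justification concerns a single value of $k$. An expert may sort documents into five departments and also into forty topics, and the topics need not refine the departments. A representation that captures her knowledge should give both answers. This raises three questions.

- Which clusterings can be optimal together, each for its own $k$?
- When exact agreement is impossible, can we come close?
- How many granularities can one representation support?

## 2. Background

**Richness.** Richness is one of the axioms of Kleinberg (2002). Its fixed-$k$ version appears in the taxonomy of Ackerman, Ben-David and Loker (2010). For $k$-means it is proved by collapsing each cluster to a point (Ashtiani and Ben-David, 2015, Proposition 1). That argument cannot handle two partitions that cross.

**Varying the number of clusters.** It is well known that optima for different $k$ need not be nested. Dasgupta and Long (2005) and Arutyunova and Röglin (2022) study, for center-based objectives, the cost of forcing them to be nested. We are not aware of an earlier description of the sequences of optima that can occur.

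**Metric learning.** Lajugie, Arlot and Bach (2013) fit a metric to given partitions, using the fact that the $k$-means cost is linear in the Gram matrix. We start from the same fact, but ask when a fit exists.

## 3. Our Model

We extend the protocol of Ashtiani and Ben-David as follows.

1. Fix a data set $X$ and granularities $2\le k_1<\dots<k_r\le K$.
2. Show a subset $S\subseteq X$ to the expert.
3. For each $j$, she returns a partition of $S$ into at most $k_j$ parts.
4. The learner seeks one mapping of $X$ whose $k_j$-means clustering restricts to the $j$-th partition, for every $j$.

Since we are testing the flexibility of $k$-means itself, the mapping may be arbitrary and of any dimension.

## 4. Problem Formulation

### Definitions

Let $|X|=n$. A *$k$-clustering* is a partition of $X$ into $k$ nonempty sets. For $f:X\to\mathbb R^d$, let
$$\mathrm{COST}(f,C)=\frac1n\sum_{A\in C}\min_\mu\sum_{x\in A}\|f(x)-\mu\|^2 .$$

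A *family* is a tuple $(C^1,\dots,C^r)$, where $C^j$ is a $k_j$-clustering and the $k_j$ are distinct. A mapping $f$ *realizes* the family if each $C^j$ is the unique minimizer of $\mathrm{COST}(f,\cdot)$ among $k_j$-clusterings.

Two $k$-clusterings are *$h$-close* if their clusters can be numbered so that at most $h$ points receive different numbers. In the notation of Ashtiani and Ben-David, this means $\Delta_X\le 2h/n$. Two families are $h$-close if their corresponding members are.

### Simultaneous Richness

Let $N(K,r)$ be the least $N$ with the following property. For all $S\subseteq X$ with $|X\setminus S|\ge N$ and $|X|\ge K$, and for all granularities and advice as in Section 3, some realizable family on $X$ restricts to the advice.

The size of $S$ is unbounded, so it is not obvious that $N(K,r)$ is finite.

## 5. Results

All constants below are absolute.

**Theorem 1 (Simultaneous Richness).** For $K\ge4$ and $2\le r\le K-1$,
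$$N(K,r)=\Theta\!\left(\frac{K\log K}{\log(2K/r)}\right).$$
In the upper bound, the mapping can be taken into the unit ball so that, for each $j$, every non-optimal $k_j$-clustering costs at least $n^{-O(1)}$ more than the optimum.

Thus order $K$ points are needed for two granularities, and order $K$ points still suffice for $K^{0.99}$ granularities. For all granularities up to $K$, the answer is of order $K\log K$. The last assertion says that the mapping is $(\eta,\epsilon)$-unique at every $k_j$, with $\eta=n^{-O(1)}$ and any $\epsilon>0$.

**Corollary 2.** Fix $0<\epsilon\le1/10$. Let $K_\epsilon(n)$ be the largest $K\le n$ such that every family on $n$ points with granularities $2,3,\dots,K$ is $\epsilon n$-close to a realizable family. There are constants $c_1,c_2>0$ such that, for large $n$,
$$c_1\,\frac{\epsilon n}{\log n}\le K_\epsilon(n)\le c_2\,\frac{n}{\log n}.$$

What if no point may be moved? The *overlap graph* of a pair $(C^1,C^2)$ is the bipartite graph whose vertices are the clusters and whose edges are their nonempty intersections, called *cells*. Consider a component with $a$ clusters of $C^1$ and $b$ clusters of $C^2$. We assign it a *menu* of integers.

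| Type | Condition | Menu |
|---|---|---|
| trivial | $a=b=1$ | empty |
| star | exactly one of $a,b$ is $1$ | the nonzero integers from $0$ to $b-a$, inclusive |
| crossed | $a,b\ge2$ | $\{b-a\}$ |

**Theorem 3 (Two Granularities).** A pair is realizable if and only if no nonempty set of components admits a choice of one menu entry each with sum zero. This can be checked in polynomial time.

In particular, every pair with a connected overlap graph is realizable. On the other hand, no five points have $\{1\},\{2\},\{3,4,5\}$ as their unique 3-means optimum and $\{1,2\},\{3\},\{4\},\{5\}$ as their unique 4-means optimum. The menus here are $\{-1\}$ and $\{1,2\}$.

**Theorem 4 (Three Granularities).** Deciding whether a family of three clusterings is realizable is coNP-complete.

## 6. Proof

### Plan of Attack

1. Replace mappings by quadratic set functions, and identify the obstruction to realizability.
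2. Classify the obstructions for two clusterings.
3. Bound $N(K,r)$ from above, by giving each cluster a signature made of points outside $S$.
4. Bound $N(K,r)$ from below, by showing that realizable families have short descriptions.
5. Encode satisfiability in the obstructions for three clusterings.

### 6.1 Reduction to Quadratic Set Functions

A *quadratic* is a set function $q(A)=\mathbf 1_A^\top M\mathbf 1_A$ with $M$ symmetric. Equivalently, it is a polynomial of degree at most two, with no constant term, in the indicators of the events $x\in A$. Define
$$P_C=\sum_{A\in C}\frac{\mathbf 1_A\mathbf 1_A^\top}{|A|},\qquad V_q(C)=\sum_{A\in C}\frac{q(A)}{|A|}=\langle M,P_C\rangle .$$

The first lemma combines the trace form of $k$-means (Zha et al., 2001) with its invariance under diagonal shifts (Roth et al., 2003).

**Lemma 5.** A family is realizable if and only if there is a quadratic $q$ such that each $C^j$ uniquely minimizes $V_q$ among $k_j$-clusterings.

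*Proof.* If $G$ is the Gram matrix of $f$, then $n\,\mathrm{COST}(f,C)=\operatorname{tr}G-\langle G,P_C\rangle$. Given $f$, take $M=-G$. Given $M$, take $G=\|M\|I-M$, which is positive semidefinite. Since $\operatorname{tr}P_C=k$, the functions $n\,\mathrm{COST}(f,\cdot)$ and $V_q$ then differ by a constant on $k$-clusterings. ∎

This construction has $\|f(x)\|^2\le2\|M\|$. After scaling into the unit ball, a gap of $1$ in $V_q$ therefore gives a cost gap of at least $1/(2n\|M\|)$.

An *exchange* for a family consists of random $k_j$-clusterings $R^j$, at least one of which differs from $C^j$ with positive probability, such that
$$\sum_j\mathbb E\,P_{R^j}=\sum_jP_{C^j}.\tag{1}$$
A set *occurs* if it is a cluster of some $R^j$ with positive probability.

**Lemma 6.** A family is realizable if and only if it has no exchange. Every set $A$ occurring in an exchange satisfies:

- (a) any two points of $A$ share a cluster in some $C^j$;
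- (b) $\mathbf 1_A$ is a linear combination of indicators of clusters of the $C^j$.

*Proof.* Lemma 5 asks for $M$ with $\langle M,P_D-P_{C^j}\rangle>0$ for all $j$ and all $k_j$-clusterings $D\ne C^j$. By the separation theorem, no such $M$ exists exactly when some convex combination $\sum w(j,D)(P_D-P_{C^j})$ vanishes. Given such weights, let $R^j=D$ with probability $w(j,D)$, and let $R^j=C^j$ otherwise. Conversely, an exchange gives such weights after normalization.

For (a), all matrices in (1) have nonnegative entries, so a zero entry on the right is zero in every term on the left. For (b), let $v$ be orthogonal to all cluster indicators of the $C^j$. Evaluating (1) as a quadratic form at $v$ gives $\langle v,\mathbf 1_A\rangle=0$. ∎

### 6.2 Two Granularities

To handle stars we use the merging rule of the additive coalescent (Evans and Pitman, 1998).

**Lemma 7.** Let $F$ partition a set $Y$ into $s\ge2$ parts, and let $O=\{Y\}$. For each $1\le m\le s$ there is a random coarsening $F_m$ of $F$ with $m$ parts such that
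$$\mathbb E\,P_{F_m}=P_O+\frac{m-1}{s-1}(P_F-P_O).$$

*Proof.* Start with $F_s=F$. Suppose $F_m$ has parts $A_i$ of sizes $w_i$, and put $u_i=\mathbf 1_{A_i}/w_i$. Merge the pair $i<i'$ with probability $(w_i+w_{i'})/((m-1)|Y|)$. This subtracts
$$\frac{w_iw_{i'}}{w_i+w_{i'}}(u_i-u_{i'})(u_i-u_{i'})^\top$$
from $P_{F_m}$. The expected amount subtracted is
$$\frac{1}{(m-1)|Y|}\sum_{i<i'}w_iw_{i'}(u_i-u_{i'})(u_i-u_{i'})^\top=\frac{P_{F_m}-P_O}{m-1}.$$
So the step multiplies the expected difference from $P_O$ by $(m-2)/(m-1)$. These factors telescope. ∎

**Proof of Theorem 3.** Suppose a zero-sum choice exists. On unchosen components, let $R^j$ agree with $C^j$. On chosen crossed components, swap the two clusterings. On a chosen star with entry $z$, apply Lemma 7 to its cells, using $F_{a+z}$ in $R^1$ and $F_{b-z}$ in $R^2$.

The entries sum to zero, so $R^j$ has $k_j$ clusters. The expectation in Lemma 7 is affine in $m$, so (1) holds. This is an exchange.

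Conversely, suppose an exchange exists. Put $x_A=\Pr[A\in R^1]+\Pr[A\in R^2]$, so that $\sum_{A\ni p}x_A=2$ for every point $p$. By Lemma 6(b), every occurring set is a union of cells. By Lemma 6(a), these cells are pairwise adjacent edges of the overlap graph. Since the graph is bipartite, they have a common vertex. Thus every occurring set lies inside a cluster of $C^1$ or $C^2$.

We claim that on a crossed component, every outcome of $R^1$ or $R^2$ agrees with $C^1$ or with $C^2$. Call a vertex *inner* if its degree is at least two. The inner vertices of a crossed component induce a connected graph with at least one edge.

Let $e=U\cap V$ be such an edge, and let $p\in e$. Summing the entries $(p,p')$ of (1) over $p'\in U\setminus e$ gives
$$\sum_{e\subsetneq A\subseteq U}x_A\Big(1-\frac{|e|}{|A|}\Big)=1-\frac{|e|}{|U|}.$$
Hence $\sum_{e\subsetneq A\subseteq U}x_A\ge1$, with equality only if all the weight is on $U$. The same holds for $V$. These two collections of sets are disjoint and have total weight at most $2$. Therefore $x_U=x_V=1$, and no other occurring set contains $e$.

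Every outcome thus contains exactly one endpoint of each edge between inner vertices. By connectivity, it contains all inner vertices on one side, say that of $C^1$, and none on the other side.

The remaining cells of the component are leaf clusters of $C^1$. If the outcome joined two of them, it would contain a proper subset of an inner cluster $V\in C^2$ that meets two cells. For points $p,p'$ in these two cells, the right side of (1) has entry $1/|V|$. This amount is already supplied by $x_V=1$, a contradiction. The claim follows.

Now take an outcome of $R^1$ different from $C^1$. On each component where they differ, the change in the number of clusters belongs to the menu. This follows from the claim for crossed components, and for stars it follows because clusters are unions of cells. The changes sum to zero. If instead an outcome of $R^2$ differs from $C^2$, use the negatives of the changes.

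Finally, all partial sums of menu entries lie in $[-n,n]$, so dynamic programming checks the criterion in polynomial time. ∎

### 6.3 Proof of the Upper Bound

The next lemma supplies the signatures. Its proof is in the appendix.

**Lemma 8 (Signatures).** Let $2\le r\le K$ and $J\subseteq[r]\times[K]$. There are $B=O(K)$, $t=O(\log K/\log(2K/r))$, and sets $T_{j,i}\subseteq\Omega=[t]\times[B]$ for $(j,i)\in J$, with the following properties. Each $T_{j,i}$, called a *signature*, has one point in each of the $t$ rows. Signatures with the same $j$ are disjoint. Moreover:

- (i) any $s$ signatures, $1\le s\le2r$, cover more than $3st/4$ points;
- (ii) each signature contains a pair of points contained in no other signature;
- (iii) if every pair of points of a $t$-element set lies in some signature, then the set is a signature.

Property (i) lets a linear function select any $r$ signatures. The $\ell_1$ estimate in the proof is the expander argument of Berinde et al. (2008).

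**Lemma 9.** For every set $I$ of at most $r$ signatures, there are weights $|w_u|\le4/t$, $u\in\Omega$, such that $\ell(A)=1+\sum_{u\in A}w_u$ equals $-1$ on members of $I$ and is at least $1$ on all other signatures.

*Proof.* If $I$ is empty, take $w=0$. Otherwise, start with $I'=I$ and repeatedly add any signature having more than half of its points in $U=\bigcup I'$. After $|I|$ additions we would have $|U|\le\frac32t|I|$, contradicting (i). So the process stops with $|I'|<2r$.

Take real coefficients $\alpha_T$ for $T\in I'$, and order the signatures by decreasing $|\alpha_T|$. Let $c_T$ count the points of $T$ covered by earlier signatures. By (i), the first $s$ values of $c_T$ sum to at most $st/4$. Summation by parts gives $\sum c_T|\alpha_T|\le\frac t4\|\alpha\|_1$. Hence
$$\Big\|\sum_T\alpha_T\mathbf 1_T\Big\|_1\ge t\|\alpha\|_1-2\sum_Tc_T|\alpha_T|\ge\frac t2\|\alpha\|_1 .$$
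By $\ell_1$–$\ell_\infty$ duality, there are weights on $U$, bounded by $4/t$, whose sum is $-2$ on each member of $I$ and $0$ on each member of $I'\setminus I$.

Put $w_u=4/t$ outside $U$. Every signature outside $I'$ has at least half of its points outside $U$, so its total weight is nonnegative. ∎

**Extending the advice.** Write the $j$-th partition of $S$ as $S_{j,1},\dots,S_{j,k_j}$, allowing empty parts. Apply Lemma 8 with $J=\{(j,i):3\le i\le k_j\}$. Inside $X\setminus S$, reserve disjointly:

- a copy of $\Omega$;
- *markers* $a_1,\dots,a_K$ and $b_1,\dots,b_{K+r}$;
- *flags* $Z=\{z_0,\dots,z_r\}$.

This uses $O(tK)$ points. Let $D^j$ have the clusters
$$A_{j,i}=S_{j,i}\cup T_{j,i}\cup\{a_i,b_{i+j}\}\quad(3\le i\le k_j),\qquad A_{j,2}=S_{j,2}\cup\{z_j\},$$
together with $A_{j,1}$, which consists of all remaining points. The clusters with $i\ge3$ are called *ordinary*. The family $(D^j)$ restricts to the advice, and we now realize it.

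A quadratic *isolates* a collection of sets if it vanishes on them and is at least $1$ on every other nonempty set. The numbers $\Lambda_1,\dots,\Lambda_4$ below are chosen in order, each a sufficiently large fixed power of $n$.

*Step 1: isolating the signatures.* For $A\subseteq\Omega$, let $e(A)$ count the pairs in $A$ that lie in no signature, and put
$$q_0(A)=|A|(t-|A|)+n^2e(A).$$
If $e(A)>0$, then $q_0(A)\ge1$. If $e(A)=0$, then $A$ has at most one point per row, so $|A|\le t$. By (iii), $q_0$ isolates the signatures.

Let $\delta_{j,i}(A)$ indicate that $A$ contains the pair given by (ii) for $T_{j,i}$. This is a quadratic.

*Step 2: isolating the ordinary clusters.* Let $Y=X\setminus(\Omega\cup Z)$. Each $x\in Y$ lies in at most $r$ ordinary clusters. Let $\ell_x$ be the function from Lemma 9 for their signatures. For $A\subseteq X\setminus Z$, put
$$q_1(A)=\Lambda_1q_0(A\cap\Omega)+\sum_{x\in A\cap Y}\ell_x(A\cap\Omega)-\sum_{(j,i)\in J}\delta_{j,i}(A)\sum_{x\in A_{j,i}\cap Y}\ell_x(T_{j,i}).$$
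This is a quadratic, and there are three cases.

- If $A\cap\Omega=T_{j,i}$, then $q_1(A)=\sum_{x\in A\triangle A_{j,i}}|\ell_x(T_{j,i})|$.
- If $A\cap\Omega=\emptyset$, then $q_1(A)=|A|$.
- Otherwise the first term dominates.

So $q_1$ isolates the ordinary clusters.

*Step 3: adding the other clusters.* Let $y_j$ indicate that $z_j\in A$, and put
$$u=\sum_{j=1}^ry_j-(r-1)y_0,\qquad q_Z=u(u-1+y_0).$$
This equals $u(u-1)$ when $y_0=0$ and $u^2$ when $y_0=1$. On subsets of $Z$, it therefore isolates the sets $Z\setminus\{z_j\}$ and $\{z_j\}$ for $j\ge1$. These are the flag sets of $A_{j,1}$ and $A_{j,2}$. Among these sets and $\emptyset$, they are indicated by the quadratics $\delta_{j,1}=y_0(1-y_j)$ and $\delta_{j,2}=y_j(1-y_0)$.

For $x\notin Z$, define an additive function $h_x$ on subsets of $Z$. For $j\ge1$, let $h_x(\{z_j\})$ be $3$ if $x\in A_{j,1}$, be $-1$ if $x\in A_{j,2}$, and be $1$ otherwise. Choose $h_x(\{z_0\})$ so that $h_x(Z)=2$. Then, for $i\in\{1,2\}$, the value $h_x(A_{j,i}\cap Z)$ is $-1$ if $x\in A_{j,i}$ and at least $1$ otherwise. Put
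$$g(A)=q_1(A\setminus Z)+\Lambda_2\sum_{x\in A\setminus Z}h_x(A\cap Z),$$
$$q_2(A)=\Lambda_3q_Z(A)+g(A)-\sum_{j=1}^r\sum_{i=1}^2\delta_{j,i}(A)\,g(A_{j,i}).$$

If $A$ has no flag, then $q_2(A)=q_1(A)$. If $A$ has the same flags as $A_{j,i}$, where $i\le2$, then
$$q_2(A)=q_1(A\setminus Z)-q_1(A_{j,i}\setminus Z)+\Lambda_2\sum_{x\in A\triangle A_{j,i}}|h_x(A\cap Z)|.$$
This is zero for $A=A_{j,i}$ and at least $1$ otherwise. For any other flag set, the term $\Lambda_3q_Z$ dominates. So $q_2$ isolates the collection of all the $A_{j,i}$.

*Step 4: excluding mixtures.* Clusters from different $D^j$ might still combine into a partition. To exclude this, put
$$q=\Lambda_4q_2+\sum_{(j,i)\in J}j^2\,|A_{j,i}|\,\delta_{j,i}.$$
A clustering that uses any set other than the $A_{j,i}$ has value at least $\Lambda_4/n$. The values $V_q(D^j)$ do not depend on $\Lambda_4$, so we can make this exceed each of them by at least $1$.

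Let $E$ be a clustering that uses only the sets $A_{j,i}$. The flag $z_0$ is covered by some $A_{j,1}$, and then $z_j$ must be covered by $A_{j,2}$. The other clusters of $E$ are ordinary clusters $A_{j',i'}$. The markers they cover are exactly $a_3,\dots,a_{k_j}$ and $b_{3+j},\dots,b_{k_j+j}$.

There are therefore $k_j-2$ ordinary clusters in $E$. Subtracting the sum of the indices of their $a$-markers from that of their $b$-markers gives $\sum j'=(k_j-2)j$. Hence $E$ has $k_j$ clusters, and
$$V_q(E)-V_q(D^j)=\sum(j'^2-j^2)=\sum(j'-j)^2 .$$
This is at least $1$ unless $E=D^j$.

Since the $k_j$ are distinct, each $D^j$ is optimal at its granularity with gap at least $1$. All coefficients of $q$ are $n^{O(1)}$. Lemma 5 and the remark after it give the upper bound of Theorem 1, including the cost gap. ∎

### 6.4 Proof of the Lower Bound

We adapt the idea by which Chow (1961) counted threshold functions: the unique optimizer of a linear functional is determined by its first moments.

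**Lemma 10.** There is a constant $c>0$ with the following property. If $r\le K/2$ and
$$10K\le n\le \frac{cK\log K}{\log(2K/r)},$$
then some family on $n$ points with granularities $K-r+1,\dots,K$ is not $(n/10)$-close to any realizable family.

*Proof.* Put $\tau=n/K\ge10$. Call a clustering *balanced* if its clusters have at most $3\tau$ points.

For $K/2<k\le K$, arrange the points in rows of length $k$, with possibly one incomplete row, and take the columns as clusters. Permuting all full rows except the first gives
$$(k!)^{\lfloor n/k\rfloor-1}\ge(K/6)^{0.8n}$$
distinct balanced clusterings. So there are at least $(K/6)^{0.8nr}$ balanced families.

Let $(D^j)$ be a realizable family that is $(n/10)$-close to a balanced one. Call a cluster *large* if it has more than $4\tau$ points, and *small* otherwise. More than a quarter of the points of a large cluster have been moved. The large clusters of each $D^j$ therefore contain at most $0.4n$ points in total.

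We record three pieces of information.

1. For each $j$ and each point, the size of its cluster in $D^j$, or the symbol "large". There are at most $(4\tau+1)^{nr}$ possibilities.
2. The large clusters of each $D^j$. Given item 1, there are at most $K^{0.4nr}$ possibilities.
3. The matrix $H=\sum_j\sum_{A\in D^j\text{ small}}\mathbf 1_A\mathbf 1_A^\top$. It has $n^2$ nonnegative integer entries with sum at most $4\tau nr$. There are at most $\big(e(1+K/(4r))\big)^{4\tau nr}$ possibilities.

We claim that no two realizable families have the same record. Suppose $(D^j)$ and $(E^j)$ do, and let $q(A)=\mathbf 1_A^\top M\mathbf 1_A$ be a quadratic for $(D^j)$ as in Lemma 5.

For $s\le4\tau$, let $D^j_s$ and $E^j_s$ be the collections of clusters of size $s$. By item 1 they partition the same set, so they also have the same number of clusters. Replacing $D^j_s$ by $E^j_s$ inside $D^j$ therefore gives a $k_j$-clustering. All the affected denominators in $V_q$ equal $s$, so
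$$\sum_{A\in E^j_s}q(A)\ge\sum_{A\in D^j_s}q(A),$$
with equality only if $E^j_s=D^j_s$. Summed over $j$ and $s$, both sides equal $\langle M,H\rangle$. Thus all small clusters agree, and the large ones agree by item 2. This proves the claim.

Each family is $(n/10)$-close to at most $(2^nK^{0.1n})^r$ families. Suppose every balanced family were $(n/10)$-close to a realizable one. Comparing the counts and taking $nr$-th roots would give
$$(K/6)^{0.8}\le2K^{0.5}(4\tau+1)\big(e(1+K/(4r))\big)^{4\tau}.$$
This implies $\log K=O(\tau\log(2K/r))$, which is false for small enough $c$. ∎

**Proof of the lower bound in Theorem 1.** Write $N=N(K,r)$. This quantity is nondecreasing in $r$, since advice can be extended arbitrarily to further granularities.

We first show that $N\ge g$, where $g=\lfloor(K-2)/2\rfloor\ge K/5$. Let $S$ consist of $g$ disjoint $2\times2$ grids and an additional set of $K$ points. The first partition takes the rows of each grid and leaves the additional set whole. The second takes the columns and splits the additional set in two. The granularities are $2g+1$ and $2g+2$.

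The overlap graph has $g+1$ components. Each point outside $S$ adds at most one edge and no vertex. With fewer than $g$ such points, some component still consists only of grids. It is crossed and has menu $\{0\}$, so no extension is realizable, by Theorem 3. Hence $N\ge g$.

Next put $r'=\min(r,\lfloor K/2\rfloor)$ and $n=10\max(N,K)\le50N$. Take any $S\subseteq X$ that omits $n/10$ points. Given a family of $r'$ clusterings of $X$ with granularities in $[2,K]$, restrict it to $S$ and apply the definition of $N$. This produces a realizable family that is $(n/10)$-close to it. By Lemma 10,
$$50N\ge n>\frac{cK\log K}{\log(2K/r')}=\Omega\!\left(\frac{K\log K}{\log(2K/r)}\right).\qquad∎$$

**Proof of Corollary 2.** Let $K=\lceil c_1\epsilon n/\log n\rceil$ with $c_1$ small. Then $N(K,K-1)\le\lfloor\epsilon n\rfloor$. Restricting a family to all but $\lfloor\epsilon n\rfloor$ points and extending it again gives the first inequality.

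For the second, take $K=\lfloor c_2n/\log n\rfloor$ with $c_2$ large, and $r=\lfloor K/2\rfloor$. Lemma 10 applies for large $n$. Adding further granularities to the family it provides cannot make that family close to a realizable one. ∎

### 6.5 Three Granularities

**Proof of Theorem 4.** By the proof of Lemma 6 and Carathéodory's theorem, non-realizability is certified by at most $n^2+1$ matrices $P_D-P_{C^j}$ whose convex hull contains zero. Linear programming checks this certificate, so the problem is in coNP.

For hardness we pass through a problem on digraphs. A *solution* of a digraph $(V,E)$ is a map $\varphi:V\to\mathbb Z_3$ with $\varphi(v)-\varphi(u)\in\{0,1\}$ for every arc $u\to v$. Constant maps are solutions, and so are translates of solutions. Larose, Martin and Paulusma (2018) proved hardness of the closely related problem of finding a surjective solution. We give a direct reduction for the version we need.

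*Deciding whether a nonconstant solution exists is NP-hard.* Take an instance of monotone not-all-equal 3-SAT, which is NP-complete (Schaefer, 1978). Create:

- vertices $p_i$ and arcs $p_i\to p_{i+1}$, for $i\in\mathbb Z_3$;
- for each variable $v$, vertices $v^0,v^1,v^2$, with arcs $p_i\to v^i\to p_{i+1}$ and $v^0\to v^2\to v^1$;
- for each clause $(u,v,w)$, a vertex $c$, with arcs $u^0\to c$, $v^1\to c$ and $c\to w^0$.

The increments of a solution around $p_0,p_1,p_2$ are all $0$ or all $1$. Suppose they are all $0$. The middle vertex of a directed two-arc path with equal end values must share that value, so the whole solution is constant.

Otherwise, translate so that $\varphi(p_i)=i$. Then $\varphi(v^i)=i+\beta_i$ with $\beta_i\in\{0,1\}$. The arcs $v^0\to v^2\to v^1$ say exactly that $\beta_0\ne\beta_2\ne\beta_1$. Write $\beta_v=\beta_0=\beta_1$. The arcs at a clause vertex forbid the values $\beta_u+2$, $\beta_v$ and $\beta_w+1$. These exhaust $\mathbb Z_3$ exactly when the three bits are equal. So a nonconstant solution exists exactly when the formula is satisfiable.

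*From the digraph to a hypergraph.* Take the nodes $(w,a)$ with $w\in V\cup E$ and $a\in\mathbb Z_3$, and call $a$ the *class* of the node. The hyperedges are
$$\{(v,0),(v,1),(v,2)\}\quad\text{for }v\in V,$$
$$\{(u,a),(v,a-1),(e,a+1)\}\quad\text{for }e=(u\to v)\in E,\ a\in\mathbb Z_3.$$
Each hyperedge has one node of each class.

Node sets that meet every hyperedge exactly once correspond bijectively to solutions, with $(v,a)$ selected when $\varphi(v)=a$. Such a set contains exactly one node $(w,a)$ for each $w\in V\cup E$. Translating the solution translates all the selected values. The constant solution $a$ selects the nodes of class $a$.

*From the hypergraph to three clusterings.* Make two copies of every node, except that $(p_0,a)$ gets $2+a$ copies, for $a=0,1,2$. Replace each hyperedge by its *box*, the set of all triples of copies of its nodes. Let $X$ be the union of the boxes.

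Each copy defines a cluster, consisting of the triples that contain it. Let $C^a$ consist of the clusters of class $a$. A solution $\varphi$ gives a clustering $C_\varphi$, consisting of the clusters of all copies of the selected nodes. It has $2(|V|+|E|)+\varphi(p_0)$ clusters. In particular, $C^0,C^1,C^2$ have distinct granularities.

Suppose $\varphi$ is a nonconstant solution, translated so that $\varphi(p_0)=0$. Then $C_{\varphi+a}\ne C^a$, and the two have equally many clusters. The three clusterings $C_{\varphi+a}$ together use each cluster exactly once. They form an exchange, so the family is not realizable.

Now suppose all solutions are constant, and let $A$ occur in an exchange. By Lemma 6(b), there is a real function $g$ on the copies such that
$$\mathbf 1_A(x)=g(x_0)+g(x_1)+g(x_2).$$
On a box, such a function depends on at most one coordinate, since otherwise it takes at least three values. By Lemma 6(a), any two triples in $A$ share a coordinate. So in a box that it meets, $A$ is a single slab: the triples of that box containing one copy $h$ of one node.

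If $h'$ is another copy of that node, then $g(h)-g(h')=1$. Hence every triple in $X$ that contains $h$ belongs to $A$. A triple without $h$ shares no coordinate with some triple of the slab, so it does not belong to $A$. Thus $A$ is the cluster of $h$.

An outcome of the exchange is therefore a set of copies meeting every triple exactly once. Replacing one copy by another within a triple shows that this set contains all or none of the copies of each node. So it comes from a solution, which is constant. Counting clusters gives $R^a=C^a$ almost surely for every $a$, a contradiction. By Lemma 6, the family is realizable. ∎

## 7. Conclusions and Future Work

We determined how far the richness of $k$-means extends across granularities. Exact richness fails already for two clusterings, where a zero-sum condition describes every failure. For three clusterings no efficient test exists unless P = NP. Once a small fraction of the points may be moved, one representation supports arbitrary clusterings at all granularities up to order $n/\log n$, and this order is optimal.

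Our mappings are high-dimensional, and their uniqueness gap decreases polynomially with $n$. Two questions remain open.

- Which families are realizable in a prescribed dimension?
- What is the best uniqueness gap, as a function of $K$ and $\epsilon$, when an $\epsilon$-fraction of the points may be moved?

## Appendix: Proof of Lemma 8

Put
$$B=2^{21}K,\qquad \rho=\frac{2r}{B}\le2^{-20},\qquad t=\left\lceil\frac{100\ln B}{\ln(1/\rho)}\right\rceil .$$
Then $\rho^t\le B^{-100}$, $\;2\le\rho^{-1/20}$, and $100\le t\le15\ln B\le\sqrt B/4$.

For each $j$ and each row, independently assign the signatures $T_{j,i}$ distinct uniformly random points of that row. Conditional on any of the other assignments, a signature receives a specified point with probability at most $2/B$.

*Property (i).* Fix $s\le2r$ signatures and reveal their $st$ points one at a time. Each repeats an earlier point with conditional probability at most $2\rho$. The probability of at least $st/4$ repeats is at most
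$$2^{st}(2\rho)^{st/4}\le\rho^{st/20}\le B^{-5s}.$$
There are at most $B^{2s}$ choices of signatures. Summing over $s$, property (i) fails with probability at most $1/B$.

*Property (ii).* We prove a stronger statement:

(∗) For every signature $T$ and every $u\in\Omega$, fewer than $t/10$ points of $T$ lie together with $u$ in a signature other than $T$.

Condition on the other signatures. At most $r$ of them contain $u$, and these cover at most $r$ points in each row. So the statement fails for a given $T$ and $u$ with probability at most $2^t\rho^{t/10}\le B^{-5}$. There are at most $B^4$ such pairs, so (∗) fails with probability at most $1/B$. Taking $u\in T$ in (∗) gives (ii).

*Property (iii).* Assume (∗), and let $Q$ violate (iii). Then $Q$ has one point in each row. For each signature $T$, applying (∗) to a point of $Q\setminus T$ gives $|Q\cap T|<t/10$. Since the signatures cover all pairs in $Q$,
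$$W_Q:=\sum_{T:\ |Q\cap T|\le t/10}\binom{|Q\cap T|}{2}\ge\binom t2 .$$

We bound the probability of this inequality for a fixed $Q$, without conditioning on (∗). Let $\lambda=B^{5/t}\le\rho^{-1/20}$. For $2\le s\le t/10$ we have $\lambda^{\binom s2}\le\lambda B^{(s-2)/2}$.

Reveal the signatures one at a time. The factor that each contributes to $\lambda^{W_Q}$ has conditional expectation at most
$$1+\sum_{2\le s\le t/10}\binom ts\Big(\frac2B\Big)^s\lambda^{\binom s2}\le1+\frac{2\lambda t^2}{B^2}\sum_{s\ge2}\Big(\frac{2t}{\sqrt B}\Big)^{s-2}\le1+\frac{4\lambda t^2}{B^2}.$$
There are at most $rK$ signatures. Also $4rK/B^2\le\rho$ and $\lambda\rho t\le\ln B$. Therefore
$$\mathbb E\,\lambda^{W_Q}\le e^{\lambda\rho t^2}\le B^t .$$
By Markov's inequality and a union bound over the $B^t$ choices of $Q$, the probability that some $W_Q$ reaches $\binom t2$ is at most $B^{2t-5(t-1)/2}\le1/B$.

The total failure probability is at most $3/B<1$, so the required signatures exist. ∎
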